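# Tree Sampling with Latent States: Optimal-Rate Inference from Censored Cellular Lineage Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast-dividing cells are overrepresented in a lineage tree. Nakashima, Sughiyama, and Kobayashi determined the effect of this survivorship bias when the state of every cell is known: sampled division times follow the retrospective law, and sampled transitions follow the forward law. In experiments, however, the states are latent, cells are lost, and the tree is finite. We extend their theorem to this situation for finitely many states. For exponential-family division times, the censored likelihood recovers the forward dynamics from $n$ divisions with an error above $\varepsilon$ with probability at most $Ce^{-cn\varepsilon^2}$. This is optimal up to the constants, even among estimators that see the states. The bound allows arbitrarily strong inheritance and state-dependent death. It is uniform over a class of unknown, history-dependent removal rules that includes free growth, the mother machine, and well-mixed chambers of every size. We also prove that the inferred states obey the tree-sampling theorem, give nonparametric versions of the error bound, and show that the original Lineage EM algorithm can be inconsistent.

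## 1. Introduction

Cells of one clone differ in how fast they divide, and they pass part of this difference to their daughters. The states behind it are seldom measurable, so they must be inferred from the timing of divisions in a lineage tree. Such a tree is a biased sample, because a cell that divides early is more likely to do so before it is washed out or the recording stops.

Nakashima, Sughiyama, and Kobayashi (1) described this bias for a multi-type age-dependent branching process. Their *tree-sampling theorem* assumes that the states are known. It says that the division times of the divided cells converge to the retrospective distribution $\pi_{\rm B}$, while the transition frequencies converge to the forward matrix $\mathbb T_{\rm F}$. On this basis they proposed the Lineage EM algorithm (LEM) for latent states and tested it numerically.

Two difficulties lie between the theorem and its intended use. The first is the irregular shape of the tree. For observed states, this has been studied through nonparametric estimation (2), laws of large numbers and central limit theorems (3, 4), and the weighting of incomplete lineages (5).

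The second is that the states are latent. Censored hidden Markov trees have been fitted to lineage data (6), but the closest theory, due to Weibel (7), treats the complete binary tree, which has no survivorship bias. Weibel proves consistency for general state spaces, and asymptotic normality when a mixing coefficient is below $1/2$. For the two-state example of (1) with switching probability $0.3$, this coefficient is $4/7$.

The two difficulties also interact. In a crowded chamber, the division of one cell expels another. Different clades are then dependent, and the loss of a cell is correlated with the latent states of its relatives.

In this work we treat both difficulties together. We first add removal and death to the model (Section 2) and show that LEM retains a bias (Section 3). We then prove that the censored likelihood attains the optimal rate under every admissible removal rule (Theorem 1), and that the tree-sampling theorem holds for the inferred states (Theorem 2). Finally, we dispense with the parametric model (Theorem 3). All proofs are in the Supplementary Information.

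## 2. Statistical modeling of state-switching, division, and removal

**A. Cells.** The state space is $\Omega=\{1,\dots,K\}$, with $K$ known. A cell of state $x$ and age $a$ divides at rate $h^1(a|x)$ and dies at rate $h^0(a|x)$, where $h^0+h^1\le H$. We write
$$S(a|x)=e^{-\int_0^a(h^0+h^1)(s|x)\,ds},\qquad \pi_{\rm F}(\tau|x)=h^1(\tau|x)\,e^{-\int_0^\tau h^1(s|x)\,ds}.$$
The two daughters draw their states independently from $\mathbb T_{\rm F}(\cdot|x)$. A *model* is a triple $\theta=(\mathbb T_{\rm F},h^0,h^1)$.

The population starts from one newborn cell with a uniformly distributed state. Any other initial law multiplies the error probabilities in Theorems 1(a) and 3 by at most $K$.

The *record* $Y_t$ consists of the genealogy up to time $t$, with the times of all divisions, deaths, and removals. The states $X_t$ of the cells are not recorded. We denote by $N_t$ the number of divisions up to $t$, and by $\sigma_n\le\infty$ the time of the $n$th division.

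**B. Removal.** A cell $v$ leaves spontaneously at rate $r_v(t)$. In addition, when a cell $u$ divides, at most one cell is pushed out, and it is $v$ with probability $p_{uv}(t)$. Here $v$ may be another cell or a daughter of $u$. A *protocol* specifies $r_v(t)$ and $p_{uv}(t)$ as arbitrary measurable functions of $t$ and of the record before $t$.

Fix $\kappa\ge2$. A protocol is *admissible* if
$$r_v+\sum_{u}p_{uv}\le\kappa\quad\text{for every present cell }v,\qquad p_{uv}\le1-\frac1\kappa\quad\text{for all }u,v. \tag{1}$$
The following protocols are admissible with $\kappa=2$:

- free growth, where $r=p=0$;
- the mother machine, where each daughter is the one discarded with probability $1/2$;
- a well-mixed chamber of any capacity $N$ (the Moran model of the dynamics cytometer), where $p_{uv}=1/(N+1)$ whenever the chamber is full.

Eq. [1] also permits removal that depends on age, crowding, kinship, or past division times. No stationarity is required.

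**C. Distinguishable states.** Fix an age $\ell>0$. The *outcome* of an undisturbed cell is its age and fate if it divides or dies before age $\ell$, and a symbol $*$ otherwise. Let $R_x$ be the law of the outcome in state $x$, and let $\mathcal D$ be the set of outcomes that are divisions. We compare models by
$$d(\theta,\theta')=\min_\rho\max_x\Big\{\sum_y\big|\mathbb T_{\rm F}(y|x)-\mathbb T'_{\rm F}(\rho y|\rho x)\big|+\|R_x-R'_{\rho x}\|\Big\}\le4,$$
where $\rho$ runs over the relabelings of $\Omega$ and $\|\cdot\|$ is the $L^1$ norm.

Throughout, the true model $\theta_0$ is *nondegenerate*. This means that its transition matrix is invertible and has positive entries, and that the restrictions of $R_1,\dots,R_K$ to $\mathcal D$ are linearly independent. The switching probabilities may be arbitrarily small. We write $P_\theta$ for the law of the experiment, and $P_0=P_{\theta_0}$.

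## 3. The survivorship bias that remains in LEM

Consider free growth with constant death rates $\gamma_x\ge0$ and population growth rate $\lambda>0$. Set
$$\pi_{\rm B}(\tau|x)=\frac{2\pi_{\rm F}(\tau|x)e^{-(\lambda+\gamma_x)\tau}}{Z(x)}, \tag{2}$$
where $Z(x)$ normalizes the density. The rate $\lambda$ is determined by requiring that the matrix $Z(x)\mathbb T_{\rm F}(x'|x)$ have Perron root one. For $\gamma=0$, the theorem of (1) gives the limits $\pi_{\rm B}$ and $\mathbb T_{\rm F}$.

The second limit counts all mother–daughter pairs, including those in which the daughter is a leaf. Among pairs in which both cells have divided, the limit is instead
$$\frac{\mathbb T_{\rm F}(x'|x)Z(x')}{\sum_y\mathbb T_{\rm F}(y|x)Z(y)}. \tag{3}$$
When the states are latent and the leaves supply no evidence, these are the only pairs that determine the estimate.

By LEM we mean the iteration of Eqs. [11] and [12] of (1), with gamma emissions for the divided cells and no emission or state information for the leaves.

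**Proposition 1.** *Take free growth without death, two states with switching probability $0.3$, and gamma division times with means $1$ and $2$ and common shape $k$. For every sufficiently large $k$, the parameter of $(\mathbb T_{\rm F},\pi_{\rm B})$ has a neighborhood that contains no fixed point of LEM, with probability tending to one as $t\to\infty$.*

See Supplementary Information (Section S8) for the proof.

## 4. Estimation of latent states from a censored lineage tree

**A. Likelihood including the leaves.** Let $a_u$ be the last recorded age of cell $u$. Define $e_u(x)$ to be $h^1(a_u|x)S(a_u|x)$ if $u$ divided, $h^0(a_u|x)S(a_u|x)$ if it died, and $S(a_u|x)$ otherwise. The complete and the observed likelihoods are
$$L^c_t(\theta)=\frac1K\prod_{(u,v)}\mathbb T_{\rm F}(x_v|x_u)\prod_ue_u(x_u),\qquad L_t(\theta)=\sum_{(x_u)}L^c_t(\theta), \tag{4}$$
where $(u,v)$ runs over the mother–daughter pairs.

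This is the standard treatment of censoring (8), and it has been used for lineages in (6). It involves neither $\lambda$ nor the protocol. Belief propagation evaluates $L_t$ in linear time, together with the posterior probabilities $\omega_u(x)$ of the cells and $\xi_{uv}(x,x')$ of the pairs.

The following estimate underlies our results.

**Proposition 2.** *There are $c,C>0$, depending only on $(\theta_0,\ell,H,\kappa)$, such that for every admissible protocol, every model $\theta$, and all $n\ge1$ and $y\ge0$,*
$$P_0\big(L_t(\theta)\ge e^{-y}L_t(\theta_0)\text{ for some }t\text{ with }N_t\ge n\big)\le Ce^{\,y-cn\,d(\theta,\theta_0)^2}.$$

The proof (Sections S1–S4) follows short lines of descent, weighted by the inverse probability of staying in the device. Such weights are due to Robins and Rotnitzky (9). The identification of a hidden Markov model from three consecutive observations, and its stability, are also known ideas (10–13), as is the passage from tests to rates (14). The new step is an exponential supermartingale that controls all the weighted lines at once, although they overlap and can expel one another (Lemma 2).

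**B. A parametric model.** As in (1), let the division times belong to an exponential family,
$$\pi_{\rm F}(\tau|x)=q(\tau)\exp\big(\vartheta_x\cdot s(\tau)-\Lambda(\vartheta_x)\big).$$
We assume the following.

- The $\vartheta_x$ range over a closed box in the interior of the natural parameter space, and the division rates are uniformly bounded on a slightly larger box.
- The constant $1$ and the components of $s$ are linearly independent on $\{q>0\}\cap[0,\ell]$, modulo null sets.
- Either death is absent, or $h^0(\cdot|x)=\gamma_x$ ranges over a compact interval of $(0,\infty)$.
- The entries of $\mathbb T_{\rm F}$ are at least some fixed positive number.

This covers log-normal distributions and gamma distributions with shapes above one. A gamma model with shapes $a_x$ and rates $b_x$ is nondegenerate whenever $\mathbb T_{\rm F}$ is invertible and the pairs $(a_x,b_x+\gamma_x)$ are distinct. Indeed, the functions $\tau^{a_x-1}e^{-(b_x+\gamma_x)\tau}$ are then analytic and have different orders of decay.

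Taking the $\vartheta_x$, the $\gamma_x$, and the off-diagonal transition probabilities as coordinates gives a compact set $\Theta\subset\mathbb R^D$. Let $\operatorname{dist}$ be the Euclidean distance minimized over relabelings. Let $\hat\theta_t$ maximize $L_t$ over $\Theta$, and assume $\theta_0\in\Theta$.

**Theorem 1.** *There are $c,C>0$, depending only on the family, $\theta_0$, $\ell$, and $\kappa$, such that the following hold for every admissible protocol.*

*(a) For all $n\ge1$ and $\varepsilon>0$,*
$$P_0\big(\operatorname{dist}(\hat\theta_t,\theta_0)\ge\varepsilon\text{ for some }t\text{ with }N_t\ge n\big)\le Ce^{-cn\varepsilon^2}. \tag{5}$$

*(b) Suppose that $\sigma_n<\infty$ almost surely under every parameter. Let $\theta\in\Theta$ satisfy $|\theta-\theta_0|=2\varepsilon\le c$. Then every estimator based on the record and the states up to $\sigma_n$ has error at least $\varepsilon$ with probability at least $\frac14e^{-Cn\varepsilon^2}$, under one of $\theta_0$ and $\theta$.*

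Hiding the states therefore costs at most a constant factor in sample size, uniformly in the size of the chamber. Because Eq. [5] is uniform in time, it remains valid when the recording is stopped in a data-dependent way. The Borel–Cantelli lemma along $n=2^j$ also gives
$$\operatorname{dist}(\hat\theta_t,\theta_0)=O\big(\sqrt{\log\log N_t/N_t}\big)$$
almost surely on $\{N_t\to\infty\}$. See Section S5 for the proof.

**C. Tree sampling with inferred states.** Label the states of $\hat\theta_t$ so that it is nearest to $\theta_0$. Let $\tilde X_t$ be drawn from the posterior law of the states under $\hat\theta_t$. With the same posterior, form the weighted empirical distributions of (1):
$$\pi^{\rm BW}_{\rm emp}(\cdot|x)=\frac{\sum_{u\text{ divided}}\omega_u(x)\,\delta_{a_u}}{\sum_{u\text{ divided}}\omega_u(x)},\qquad \mathbb T^{\rm BW}_{\rm emp}(x'|x)=\frac{\sum_{(u,v)}\xi_{uv}(x,x')}{\sum_{(u,v)}\omega_u(x)}.$$

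**Theorem 2.** *Consider the parametric model above.*

*(a) There are $c,C>0$, with the same dependence as in Theorem 1, such that for every admissible protocol, all $t$ and $n$, and every measurable set $E$ of trees with states satisfying $n\le N_t<2n$,*
$$P_0\big((Y_t,\tilde X_t)\in E\big)\le C\,P_0\big((Y_t,X_t)\in E\big)^{c}+Ce^{-cn}.$$

*(b) In free growth with $\lambda>0$,*
$$\pi^{\rm BW}_{\rm emp}\to\pi_{\rm B},\qquad\mathbb T^{\rm BW}_{\rm emp}\to\mathbb T_{\rm F}\qquad(t\to\infty)$$
*in probability on the event of survival. The first convergence is uniform convergence of distribution functions.*

Part (b) is the tree-sampling theorem with no state observed. It includes state-dependent death, for which Eq. [2] was conjectured in (1). For observed states, that conjecture already follows from the law of large numbers in (3).

Part (a) is more general. Any event that is unlikely for the true states is unlikely for the inferred ones. Thus convergence in probability, together with its rate, passes from the former to the latter. See Section S6 for the proof.

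**D. Estimation without a parametric model.** Let $\theta_0$ now be any nondegenerate model. Choose a finite partition of $[0,\ell]$ into bins for which the binned restrictions of the $R_x$ to $\mathcal D$ are still linearly independent. Such a partition exists, because $K$ linearly independent distribution functions are linearly independent on some $K$ points. Write $d_{\rm bin}$ for the distance $d$ computed from binned outcomes.

**Theorem 3.** *Consider an admissible protocol and the record up to $\sigma_n$. The constants below depend only on $(\theta_0,\ell,H,\kappa)$ and, in (a), on the bins.*

*(a) If the protocol is known, there is an estimator $\hat\theta$ of $\mathbb T_{\rm F}$ and of the $K$ histograms such that, for all $\varepsilon>0$,*
$$P_0\big(\sigma_n<\infty,\ d_{\rm bin}(\hat\theta,\theta_0)\ge\varepsilon\big)\le Ce^{-c\sqrt n\,\varepsilon}.$$

*(b) Let the protocol be unknown, and let $0<\varepsilon\le1/2$. Let $\mathcal N$ be a set of at most $e^{n\varepsilon^2}$ models. Suppose that one of them approximates all rates and transition probabilities of $\theta_0$ with relative error at most $\varepsilon$. Then a maximizer $\hat\theta$ of $L_{\sigma_n}$ over $\mathcal N$ satisfies*
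$$P_0\big(\sigma_n<\infty,\ d(\hat\theta,\theta_0)\ge C\varepsilon\big)\le Ce^{-n\varepsilon^2}.$$

Part (a) gives the rate $n^{-1/2}$ without any smoothness. To illustrate (b), suppose that death is absent, that the transition probabilities are bounded below, and that
$$h^1(a|x)=\bar h(a)\exp f_x\big(a/(1+a)\big).$$
Here $\bar h$ is known and bounded, and the $f_x$ lie in a Hölder ball of order $\beta$ on $[0,1]$. This ball has $\varepsilon$-entropy $O(\varepsilon^{-1/\beta})$ in the supremum norm (15). Part (b) then gives the rate $n^{-\beta/(2\beta+1)}$, which is the classical rate for estimating one density from $n$ independent observations. See Section S7 for the proof.

## 5. Summary and Discussion

We have extended the tree-sampling theorem from observed to latent states, and have supplemented its limit with finite-sample bounds that hold under adaptive removal.

The corresponding change to LEM is small. The E-step should use the evidence $e_u$ of Eq. [4], including that of the leaves. The M-step should set the transition matrix to $\mathbb T^{\rm BW}_{\rm emp}$ and maximize $\sum_u\omega_u(x)\log e_u(x)$ for each state. No later correction by $\lambda$ is needed.

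Several questions remain. Theorems 1 and 2 concern the global maximizer, which an EM iteration need not find. We have not determined sharp constants or a limiting distribution. The continuous-state model of (1) is not covered. Finally, some restriction on removal is needed in Theorem 3, since removing every cell at age $\ell/2$ hides the later part of $\pi_{\rm F}$. We do not know whether Theorem 1(a) holds for gamma models without Eq. [1].

## Supplementary Information

The constants $c,C$ may change from line to line. They depend on the protocol only through $\kappa$.

### S1. Likelihood ratios

The experiment is a nonexplosive marked point process. Its density is the product of the rates of the events that occurred and the exponential of minus the integrated total rate (Jacod's formula; see ref. 8, Section II.7). The factors involving $r_v$ and $p_{uv}$ depend on the record alone.

Consequently, let $\sigma$ be a fixed time or one of the $\sigma_n$. On $\{\sigma<\infty\}$, the record $Y_\sigma$ has density $L_\sigma(\theta)$ with respect to a measure that does not depend on $\theta$. The pair $(Y_\sigma,X_\sigma)$ has density $L^c_\sigma(\theta)$ with respect to this measure times counting measure.

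In particular, $L_t(\theta)/L_t(\theta_0)$ is a nonnegative right-continuous $P_0$-supermartingale for the filtration of the record. Let $\mathcal A\subset\{\sigma_n<\infty\}$ be determined by $Y_{\sigma_n}$. The maximal inequality, applied from time $\sigma_n$, gives
$$P_0\Big(\mathcal A,\ \sup_{t\ge\sigma_n}\frac{L_t(\theta)}{L_t(\theta_0)}\ge e^{-y}\Big)\le e^yP_\theta(\mathcal A). \tag{S1}$$

### S2. Short lines of descent separate the models

A *probe* follows a newborn cell, then its first daughter, and so on. It notes their outcomes $y_0,y_1,\dots$, and is *completed* at the first outcome outside $\mathcal D$ or at $y_3$, whichever comes first. It lasts at most $4\ell$.

Let $Q_{\theta,x}$ be the law of the outcome sequence in the absence of removal, when the first cell has state $x$. For a law $\nu$ on $\Omega$, put $Q_{\theta,\nu}=\sum_x\nu(x)Q_{\theta,x}$.

**Lemma 1.** *There is $c_0>0$ such that, for all $\theta,\nu,\nu'$,*
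$$\|Q_{\theta,\nu'}-Q_{\theta_0,\nu}\|\ge c_0\,d(\theta,\theta_0).$$
*Here $\theta$ may consist of any stochastic matrix and any $K$ outcome laws. The same holds for binned outcomes and $d_{\rm bin}$.*

*Proof.* Write $(T,R)$ for $\theta_0$ and $(T',R')$ for $\theta$, with $T_{xy}=\mathbb T_{\rm F}(y|x)$. Let $\varepsilon$ be the left-hand side. Since $d\le4$, we may assume that $\varepsilon$ is smaller than a constant of our choice.

By linear independence, there are bounded functions $\psi_1,\dots,\psi_K$, vanishing outside $\mathcal D$, with $R_x(\psi_j)=\delta_{xj}$. Define
$$G_{xj}=R'_x(\psi_j),\qquad w_y=\sum_x\nu(x)R_x(\mathcal D)T_{xy},$$
and define $w'$ in the same way from $(\nu',T',R')$. The $w_y$ are bounded below uniformly in $\nu$. Put
$$M=\operatorname{diag}(w)\,T,\qquad M'=G^{\top}\operatorname{diag}(w')\,T'.$$

For a function $\chi$, let $R(\chi)$ be the column vector $(R_x(\chi))_x$. Comparing the expectations of $1_{\mathcal D}(y_0)\psi_i(y_1)\chi(y_2)$ under the two laws gives
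$$M'R'(\chi)=MR(\chi)+O(\varepsilon\|\chi\|_\infty). \tag{S2}$$
In particular, $M'G=M+O(\varepsilon)$. All these matrices are bounded, and $|\det M|$ is bounded below. Hence $G$, $T'$, and $M'$ have determinants bounded away from zero, and so have bounded inverses.

Next compare the expectations of $1_{\mathcal D}(y_0)\psi_i(y_1)\psi_j(y_2)\psi_k(y_3)$. With $E_j$ the projection on the $j$th coordinate, we get
$$M'\operatorname{diag}(G_{\cdot j})\,T'G=ME_jT+O(\varepsilon)=M'GE_jT+O(\varepsilon).$$
Multiplying by $M'^{-1}$ yields
$$G_{xj}\big[(T'G)_{xk}-T_{jk}\big]=O(\varepsilon)\qquad\text{for all }x,j,k. \tag{S3}$$

Some term in the expansion of $\det G$ is bounded away from zero. After relabeling $\theta$, we may therefore assume that $|G_{xx}|\ge c$ for all $x$. Eq. [S3] with $j=x$ gives $T'G=T+O(\varepsilon)$. The rows of $T$ are distinct, so Eq. [S3] with $j\ne x$ gives $G_{xj}=O(\varepsilon)$.

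Moreover, $T'G\mathbf1=\mathbf1+O(\varepsilon)=T'\mathbf1+O(\varepsilon)$, so $G\mathbf1=\mathbf1+O(\varepsilon)$. It follows that
$$G=I+O(\varepsilon),\qquad T'=T+O(\varepsilon),\qquad M'=M+O(\varepsilon).$$
Eq. [S2] now gives $\|R'_x-R_x\|=O(\varepsilon)$. The argument applies verbatim to binned outcomes. ∎

### S3. An exponential bound for weighted probes

At each of the first $m$ divisions, start a probe on the first daughter, or on the second if the first is pushed out. Probe $b$ starts at time $\sigma_b$, on a cell whose state we call $x_b$. The cell that a probe currently follows is its *carrier*. A cell carries at most four probes, because each of them started on that cell or on one of its three nearest ancestors.

Give probe $b$ a weight $W_b$, with $W_b(\sigma_b)=1$, as follows.

- Between events, $\dot W_b=r_vW_b$, where $v$ is the carrier.
- Suppose that a cell $u$ divides and that this does not complete the probe. Let $v$ be the carrier just after the division. If $v$ stays, multiply $W_b$ by $1/(1-p_{uv})$.
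- If the carrier is removed in either way, set $W_b=0$. The probe is then *lost*.

Fix $\eta>0$ and a constant $\beta_0=\beta_0(H,\kappa)$, chosen below. Put
$$z_b=\eta W_b,\qquad k_b(t)=e^{\beta_0(\sigma_b+4\ell-t)}\ge1.$$
The probe is *discarded* as soon as $z_bk_b\ge1$. It is *active* until it is completed, lost, or discarded, and its variables are frozen afterwards.

For a function $\phi$ of the outcome sequence, define
$$\Phi=\sum_{b\text{ completed}}W_b\,\phi(\text{outcomes of }b).$$
This statistic is determined by the record and the protocol.

**Lemma 2.** *There is $C_1=C_1(H,\kappa,\ell)$ such that, for every model $\theta$, every $\eta>0$, every $|\phi|\le1$, and both signs,*
$$E_\theta\Big[1_{\{\sigma_m<\infty\}}\exp\Big(\pm\eta\Big(\Phi-\sum_{b\le m}Q_{\theta,x_b}\phi\Big)\Big)\Big]\le e^{C_1m\eta^2}.$$

*Proof.* Replacing $\phi$ by $-\phi$ exchanges the signs, so we treat the plus sign. We work in the filtration of $(Y_t,X_t)$.

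Let $g_b(t)\in[-1,1]$ be the expected final value of $\phi$ in the absence of removal, given the outcomes so far and the state and age of the carrier. Thus $g_b(\sigma_b)=Q_{\theta,x_b}\phi$, and $g_b=\phi$ on completion. Between events, $g_b$ satisfies the backward equation
$$\dot g_b+h^0(g^0_b-g_b)+h^1(g^1_b-g_b)=0,$$
where $g_b^0$ and $g_b^1$ are its mean values just after the death and the division of the carrier. It does not jump when the carrier reaches age $\ell$. Define
$$U_b=z_bg_b+z_b^2k_b,\qquad\mathcal E_t=\exp\sum_{b\le m:\ \sigma_b\le t}\big(U_b(t)-U_b(\sigma_b)\big).$$

We claim that $\mathcal E$ is a supermartingale. By the *drift* of a process we mean the time derivative of its compensator. The drift of $\mathcal E$, divided by $\mathcal E$, is
$$\sum_b\operatorname{drift}(U_b)+\sum_{\text{events}}(\text{rate})\cdot E\big[e^J-1-J\big], \tag{S4}$$
where $J$ is the jump of $\log\mathcal E$ at the event. Sums over $b$ run over the active probes, for which $z_b\le z_bk_b\le1$.

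*The first term.* At a division, the weight is multiplied by $1_{\{v\text{ stays}\}}/(1-p_{uv})$. This factor has mean one and second moment $1/(1-p_{uv})$, and it is independent of the states of the daughters. The growth $\dot W_b=r_vW_b$ exactly compensates spontaneous removal. Together with the backward equation, these facts show that $z_bg_b$ has drift zero.

By Eq. [1], the drift of $z_b^2k_b$ is at most
$$z_b^2k_b\big[-\beta_0+\kappa+H\kappa(\kappa+1)\big].$$
Here spontaneous removal contributes $2r_v-r_v\le\kappa$. The division of a cell $u$ contributes at most $Hp_{uv}/(1-p_{uv})\le H\kappa p_{uv}$. These $p_{uv}$ sum to at most $\kappa$ over the other cells, and the carrier's own division adds at most one.

*The second term.* Before any event, $|U_b|\le2z_b$. After it, $|U_b|\le(\kappa+\kappa^2)z_b$, where $z_b$ still denotes the earlier value. Hence we always have
$$|\Delta U_b|\le2\kappa^2z_b.$$
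If a cell $u$ other than the carrier $v$ divides and $v$ stays, then $g_b$ is unchanged. The multiplier $\mu=1/(1-p_{uv})$ satisfies $\mu-1\le\kappa p_{uv}$ and $\mu^2-1\le\kappa(\kappa+1)p_{uv}$. In this case,
$$|\Delta U_b|\le2\kappa^2p_{uv}z_b.$$

Let $\zeta_v\le4$ be the sum of the $z_b$ carried by $v$ before the event, with $\zeta_v=0$ for unborn cells. At the death or spontaneous removal of $v$, we have $|J|\le2\kappa^2\zeta_v$. At the division of $u$,
$$|J|\le2\kappa^2\Big(\zeta_u+\zeta_{v^*}+\sum_vp_{uv}\zeta_v\Big),$$
where $v^*$ is the cell pushed out, if any. Thus $|J|\le24\kappa^2$ at every event. Since $\sum_vp_{uv}\le1$, at the division of $u$ we also have
$$E[J^2]\le12\kappa^4\Big(\zeta_u^2+2\sum_vp_{uv}\zeta_v^2\Big).$$
Now sum over the events, using $\sum_up_{uv}\le\kappa$ and $\sum_v\zeta_v^2\le4\sum_bz_b^2$. The second term of Eq. [S4] is at most $C_2\sum_bz_b^2$, where $C_2$ depends on $H$ and $\kappa$ but not on $\beta_0$.

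Choose $\beta_0=C_2+\kappa+H\kappa(\kappa+1)$. Because $k_b\ge1$, Eq. [S4] is then nonpositive. So $\mathcal E$ is a nonnegative local supermartingale, and hence a supermartingale.

*Terminal values.* Every probe ends in finite time. A completed probe has $U_b\ge\eta W_b\phi$, and a lost probe has $U_b=0$. A discarded probe has $U_b=z_b(g_b+z_bk_b)\ge0$. The terminal values therefore sum to at least $\eta\Phi$. The initial values are
$$U_b(\sigma_b)=\eta\,Q_{\theta,x_b}\phi+\eta^2e^{4\beta_0\ell}.$$
Fatou's lemma gives the assertion with $C_1=e^{4\beta_0\ell}$. ∎

### S4. Proof of Proposition 2

We first show that order $n$ probes end before $\sigma_n$. At most $N_t+1$ cells are present at time $t$, so divisions occur at rate at most $H(N_t+1)$. By comparison with a Yule process, on $\{\sigma_m<\infty\}$ the variable $N_{\sigma_m+4\ell}+1$ is stochastically dominated by a sum of $m+1$ independent geometric variables $\Gamma$ with mean $e^{4H\ell}$.

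Choose $\alpha\in(0,1)$ with $Ee^{2\alpha\Gamma}\le2$, and take $m=\lceil\alpha n\rceil$. Markov's inequality gives
$$P_0\big(\sigma_n<\infty,\ \sigma_n\le\sigma_m+4\ell\big)\le2^{m+1}e^{-2\alpha n}\le4e^{-\alpha n}. \tag{S5}$$

Put $2\delta=c_0\,d(\theta,\theta_0)$, which we may assume is positive. By Lemma 1, the convex set of differences $Q_{\theta,\nu'}-Q_{\theta_0,\nu}$ lies at $L^1$ distance at least $2\delta$ from zero. The Hahn–Banach theorem provides $|\phi|\le1$ and a number $q_0$ such that
$$Q_{\theta_0,x}\phi\le q_0-\delta,\qquad Q_{\theta,x}\phi\ge q_0+\delta\qquad\text{for all }x.$$
Take $\eta=\delta/(2C_1)$ and
$$\mathcal A=\{\sigma_m+4\ell<\sigma_n<\infty,\ \Phi<mq_0\}.$$
This event is determined by $Y_{\sigma_n}$. Lemma 2, Markov's inequality, and Eq. [S5] give
$$P_\theta(\mathcal A)\le e^{-m\delta^2/(4C_1)},\qquad P_0\big(\{\sigma_n<\infty\}\setminus\mathcal A\big)\le e^{-m\delta^2/(4C_1)}+4e^{-\alpha n}.$$
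Since $d\le4$, the proposition follows from Eq. [S1]. ∎

### S5. Proof of Theorem 1

Enlarge the parameter ranges slightly. This gives a compact convex set $\Theta^+$ that contains $\Theta$ in its interior and on which the rates are bounded, the transition probabilities are positive, and the death rates, if present, are positive.

*Comparison of distances.* On $\Theta^+$ we have
$$d(\theta,\theta_0)\ge c\operatorname{dist}(\theta,\theta_0). \tag{S6}$$
Indeed, $\gamma_x$ is the probability of death before age $\ell$ divided by the mean of the lifetime truncated at $\ell$. The denominator is bounded below, so $\gamma_x$ is a Lipschitz function of $R_x$. The restriction of $\pi_{\rm F}(\cdot|x)$ to $[0,\ell]$ is $e^{\gamma_x\tau}$ times the density of $R_x$ on $\mathcal D$, so it too is Lipschitz in $R_x$.

By the assumption on $s$, the differentiable map from $\vartheta_x$ to this restriction, in $L^1[0,\ell]$, is injective and has an injective derivative. Compactness gives Eq. [S6].

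*Convexity.* The function $\vartheta\mapsto\log\int_a^\infty q\,e^{\vartheta\cdot s}$ is convex. The second derivatives of $\Lambda$, of $\log\gamma_x$, and of the logarithms of the transition probabilities are bounded on $\Theta^+$. Hence the logarithm of each factor in Eq. [4] has a Hessian bounded below, uniformly in the data. There are $4N_t+1$ such factors.

It follows that, for a constant $B$ and whenever $N_t<2n$, the function $\log L^c_t(\theta)+Bn|\theta|^2$ is convex. By Hölder's inequality, so is $\log L_t(\theta)+Bn|\theta|^2$. Thus, for $L=L_t$ or $L=L_t^c$ and any convex combination $\theta=\sum_i\alpha_i\theta_i$ in $\Theta^+$,
$$\log L(\theta)\le\sum_i\alpha_i\log L(\theta_i)+Bn\max_i|\theta_i-\theta|^2. \tag{S7}$$

*Part (a).* We may assume that $\varepsilon\le\operatorname{diam}\Theta$ and that $n\varepsilon^2$ exceeds a large constant. Then every cube of the lattice $n^{-1/2}\mathbb Z^D$ that meets $\Theta$ lies in $\Theta^+$ and has diameter at most $\varepsilon/2$.

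Suppose that $n\le N_t<2n$ and $\operatorname{dist}(\hat\theta_t,\theta_0)\ge\varepsilon$. By Eq. [S7], a vertex $\theta'$ of the cube containing $\hat\theta_t$ satisfies
$$L_t(\theta')\ge e^{-BD}L_t(\theta_0),\qquad\operatorname{dist}(\theta',\theta_0)\ge\varepsilon/2.$$
By Proposition 2 and Eq. [S6], the probability that this happens at some $t$ is at most
$$C\sum_{\theta':\ \operatorname{dist}(\theta',\theta_0)\ge\varepsilon/2}e^{-cn\operatorname{dist}(\theta',\theta_0)^2}\le Ce^{-cn\varepsilon^2/8}\sum_{\theta'}e^{-cn\operatorname{dist}(\theta',\theta_0)^2/2}.$$
The last lattice sum is bounded uniformly in $n$. Replacing $n$ by $2^jn$ and summing over $j\ge0$ proves Eq. [5].

*Part (b).* Apply Eq. [S7] to $\theta$ as the midpoint of $\theta_0$ and $2\theta-\theta_0\in\Theta^+$. Let $E$ be an event of the tree with states, taken at $\sigma_n$, or at a fixed time $t$ with $E\subset\{N_t<2n\}$. Integrating over $E$ and using the Cauchy–Schwarz inequality gives
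$$P_\theta(E)\le e^{Bn|\theta-\theta_0|^2}P_0(E)^{1/2}. \tag{S8}$$

The relabelings of $\theta_0$ are distinct, so $\operatorname{dist}(\theta,\theta_0)=2\varepsilon$ for small $\varepsilon$. Let $E$ be the event that the estimate is at distance less than $\varepsilon$ from $\theta$. Either $P_\theta(E^c)\ge1/2$, or Eq. [S8] gives $P_0(E)\ge\frac14e^{-8Bn\varepsilon^2}$. On $E$, the distance from $\theta_0$ exceeds $\varepsilon$. ∎

*Remark.* The bound $Ce^{-cn\varepsilon^2}$ also holds for a complete binary tree of $n$ divided cells without death, which is the design of (7). Start a probe on each cell of the fourth-last generation. Given their initial states the probes are independent, so Hoeffding's inequality replaces Lemma 2 and Eq. [S5]. The lattice argument is unchanged, and no mixing condition enters.

### S6. Proof of Theorem 2

*Part (a).* The pair $(Y_t,\tilde X_t)$ has density
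$$L_t(\theta_0)\,\frac{L^c_t(\hat\theta_t)}{L_t(\hat\theta_t)}\le L^c_t(\hat\theta_t).$$
Let $\varepsilon_0$ be such that the cube with center $\theta_0$ and half-side $2\varepsilon_0$ lies in $\Theta^+$. For $\varepsilon\le\varepsilon_0$, let $\theta_i$ be the $2^D$ vertices of the concentric cube with half-side $\varepsilon$. When $|\hat\theta_t-\theta_0|<\varepsilon$, Eq. [S7] gives
$$L^c_t(\hat\theta_t)\le e^{4BDn\varepsilon^2}\sum_iL^c_t(\theta_i).$$
Put $p=P_0((Y_t,X_t)\in E)$. Integrating over $E$ and using Eqs. [5] and [S8], we obtain
$$P_0\big((Y_t,\tilde X_t)\in E\big)\le Ce^{-cn\varepsilon^2}+2^De^{5BDn\varepsilon^2}p^{1/2}.$$
The choice $n\varepsilon^2=\min\{n\varepsilon_0^2,\ \log(1/p)/(20BD)\}$ proves (a).

*Part (b).* We use Nerman's law of large numbers in the form of (3, Theorem 2.1 and Proposition 4.1). Its hypotheses hold because the offspring number is bounded, the division times have densities, and $\mathbb T_{\rm F}$ is positive.

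Let $\chi_u(a)\ge0$ be a bounded score, nondecreasing in the time $a$ since the birth of $u$ and zero for $a<0$. Assume that it is determined in the same way for all $u$ by the cell and its descendants. With $t_u$ the birth time of $u$,
$$e^{-\lambda t}\sum_u\chi_u(t-t_u)\to\mathcal W\sum_x\mathsf w_x\int_0^\infty\lambda e^{-\lambda a}E_x\chi(a)\,da \tag{S9}$$
in probability. Here $\mathsf w$ is the left Perron probability vector of the matrix with $(x,x')$ entry $Z(x)\mathbb T_{\rm F}(x'|x)$. The finite variable $\mathcal W$ does not depend on $\chi$ and is almost surely positive on survival.

The coefficients of $\mathcal W$ for the counts we need are as follows.

| Count | Coefficient |
|---|---|
| Divided cells of state $x$ with division time at most $a$ | $\frac12\mathsf w_xZ(x)\int_0^a\pi_{\rm B}(\tau\mid x)\,d\tau$ |
| Pairs with states $(x,x')$ | $\mathsf w_xZ(x)\mathbb T_{\rm F}(x'\mid x)$ |
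| Such pairs in which the daughter has divided | $\frac12\mathsf w_xZ(x)\mathbb T_{\rm F}(x'\mid x)Z(x')$ |

The last row proves Eq. [3].

Let $\Xi_t(X_t)$ be a count from one of the first two rows, divided by $N_t$, and let $\Xi$ be its limit on survival. Put $F_t=\{\delta\le e^{-\lambda t}N_t\le1/\delta\}$. By Eq. [S9], $1_{F_t}|\Xi_t(X_t)-\Xi|\to0$ in probability.

For fixed $\delta$, the event $F_t$ is covered by a bounded number of ranges $n\le N_t<2n$, with $n\to\infty$. Part (a) therefore gives the same convergence for $\tilde X_t$. Since $\Xi_t\le2$, it holds in $L^1$, and hence also after conditioning on $Y_t$. The conditional expectation $E[\Xi_t(\tilde X_t)\mid Y_t]$ is the posterior-weighted count divided by $N_t$.

Finally, $\limsup_tP_0(\text{survival}\setminus F_t)\to0$ as $\delta\to0$. Taking ratios proves (b). The distribution functions converge uniformly because their limit is continuous. ∎

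### S7. Proof of Theorem 3

*Part (a).* Take $m=\lceil\alpha n\rceil$ and $\eta=m^{-1/2}$. On $\{\sigma_m+4\ell<\sigma_n\}$, define $\hat Q(y)=\Phi/m$ with $\phi=1_{\{y\}}$, for each of the finitely many binned outcome sequences $y$. Let $(\hat\theta,\hat\nu)$ minimize $\|\hat Q-Q_{\theta,\nu}\|$ over the compact set of all stochastic matrices, binned outcome laws, and initial laws. Off this event, define $\hat\theta$ arbitrarily.

Let $\bar\nu$ be the empirical law of $x_1,\dots,x_m$. Lemma 2 gives
$$P_0\big(\sigma_m+4\ell<\sigma_n<\infty,\ |\hat Q(y)-Q_{\theta_0,\bar\nu}(y)|\ge\delta\big)\le2e^{C_1-\delta\sqrt m}.$$
By Lemma 1 and minimality,
$$c_0\,d_{\rm bin}(\hat\theta,\theta_0)\le2\|\hat Q-Q_{\theta_0,\bar\nu}\|.$$
A union bound over $y$ and Eq. [S5] complete the proof, since only $\varepsilon\le4$ matters.

*Part (b).* Let $\theta_1\in\mathcal N$ be the approximating model. Define $\theta_2$ by taking twice each rate and transition probability of $\theta_0$, minus that of $\theta_1$. This is a model with rates at most $2H$.

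The survival factors satisfy $S_0^2=S_1S_2$. At time $\sigma_n$, Eq. [4] contains at most $5n$ rates and transition probabilities. Each of them satisfies $f_0^2\le f_1f_2/(1-\varepsilon^2)\le e^{2\varepsilon^2}f_1f_2$. Hence
$$L^c(\theta_0)^2\le e^{10n\varepsilon^2}L^c(\theta_1)L^c(\theta_2).$$
By the Cauchy–Schwarz inequality over the states, the same holds for $L$. Therefore
$$E_0\big[1_{\{\sigma_n<\infty\}}L(\theta_0)/L(\theta_1)\big]\le e^{10n\varepsilon^2}.$$
Outside an event of probability at most $e^{-n\varepsilon^2}$, we thus have $L(\hat\theta)\ge L(\theta_1)\ge e^{-11n\varepsilon^2}L(\theta_0)$.

By Proposition 2, the probability that some $\theta\in\mathcal N$ with $d(\theta,\theta_0)\ge A\varepsilon$ reaches this level is at most $Ce^{(12-cA^2)n\varepsilon^2}$. Choose $A$ with $cA^2=13$. ∎

### S8. Proof of Proposition 1

Call a pair *inner* if both of its cells have divided. Under a trial matrix $\mathbb T$, a pair whose daughter is a leaf has $\xi_{uv}(x,x')=\omega_u(x)\mathbb T(x'|x)$, where the posteriors are now those of LEM. Whether or not such pairs are included in the update, a fixed point therefore satisfies
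$$\mathbb T(2|1)=\frac{\sum_{\rm inner}\xi_{uv}(1,2)}{\sum_{\rm inner}\omega_u(1)}. \tag{S10}$$

*The ratio for the true states.* We have $Z(x)=2(1+\lambda x/k)^{-k}$. A Perron root lies between the extreme row sums, so $Z(2)\le1\le Z(1)$. For $k\ge1$ this gives $\frac12\log2\le\lambda\le1$. Consequently
$$Z(2)/Z(1)=e^{-\lambda}+o(1)\le2^{-1/2}+o(1)\qquad(k\to\infty).$$
By Eq. [3], the right side of Eq. [S10], evaluated with the true states, has a limit below $0.24$ for large $k$. Since $\mathsf w_1\ge0.3$ and $2e^{-2}\le Z\le2$, its denominator divided by $N_t$ has a limit that is bounded below uniformly in $k$.

*The error from inferring the states.* Let $\mathcal U$ be a ball around the parameter of $(\mathbb T_{\rm F},\pi_{\rm B})$ in which all transition probabilities exceed $1/4$. Consider a divided cell other than the founder, with true state $x$ and division time $\tau$. Changing its state alters at most three transition factors, each by a ratio of at most three. Under every parameter in $\mathcal U$, the posterior probability of the other state $\bar x$ is therefore at most
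$$\epsilon_x(\tau)=\min\Big\{1,\ 27\sup_{\mathcal U}\frac{\pi(\tau|\bar x)}{\pi(\tau|x)}\Big\}.$$

By Eq. [S9], the average of these bounds over the divided cells converges to a limit no larger than $\max_x\int\epsilon_x(\tau)\pi_{\rm B}(\tau|x)\,d\tau$. As $\mathcal U$ shrinks, dominated convergence bounds the limit of this quantity by
$$27\int\min\{\pi_{\rm B}(\tau|1),\pi_{\rm B}(\tau|2)\}\,d\tau.$$
This tends to zero as $k\to\infty$, because $\pi_{\rm B}(\cdot|x)$ is the gamma law with shape $k$ and rate $k/x+\lambda$, which concentrates at $x$.

Each cell belongs to at most three pairs. The two sums in Eq. [S10] thus differ from the true counts by at most $3\sum_u\epsilon_{x_u}(a_u)+2$. Take $k$ large and then $\mathcal U$ small. With probability tending to one, the right side of Eq. [S10] is below $1/4$ throughout $\mathcal U$, whereas the left side exceeds $1/4$. ∎
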